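\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\M}{\mathcal{M}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Sure}{\mathtt{S}}
\newcommand{\AS}{\mathtt{AS}}
\newcommand{\Post}{\mathtt{Post}}
\newcommand{\Pre}{\mathtt{Pre}}
\newcommand{\Inf}{\mathtt{Inf}}
\newcommand{\Last}{\mathtt{Last}}
\newcommand{\para}[1]{\smallskip\noindent\textbf{#1}}

\title{Beyond Worst-Case Synthesis for Parity Objectives\\ under Unknown, Eventually Stationary Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In \emph{beyond worst-case synthesis}, a controller must meet one objective on all plays and another one against a given stochastic model of its environment. Berthon, Randour and Raskin solved this problem for parity objectives in finite Markov decision processes. We study it when the process is driven by inputs whose law is unknown. We assume only that the inputs are observed, do not react to the play, and become stationary after some finite time. They need not be Markovian, mixing or ergodic.

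We prove a minimax theorem. If, for each finite hidden Markov model of the inputs, some strategy ensures the first parity objective surely and the second almost-surely, then \emph{a single} pure computable strategy does so for \emph{all} eventually stationary input processes. Deciding whether such a strategy exists is $\mathsf{EXPTIME}$-complete. The problem becomes undecidable if probability one is replaced by a threshold, or if the inputs are only required to have limiting frequencies.
\end{abstract}

\section{Introduction}

\para{Beyond worst-case synthesis.} A controller obtained by solving a two-player game~\cite{BL69} is correct whatever its environment does, but many specifications cannot be met against an adversary. A controller obtained from a Markov decision process (MDP) can achieve more, but its guarantees are only as reliable as the model. Beyond worst-case synthesis, due to Bruy\`ere et al.~\cite{BFRR14}, asks for one strategy with both kinds of guarantee. Berthon, Randour and Raskin~\cite{BRR17} treated $\omega$-regular conditions. Given a finite MDP and parity objectives $p_1,p_2$, they decide in $\mathsf{NP}\cap\mathsf{coNP}$ whether some strategy ensures $p_1$ surely and $p_2$ almost-surely, or with a given probability.

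The guarantee on $p_2$ still presumes that the environment is a known finite Markov chain. Inputs such as demand, traffic or faults may have long memory or hidden periods, and the designer may have no model of them at all. We ask what can be guaranteed in that case.

\para{Eventually stationary inputs.} We consider MDPs whose transitions also depend on an input letter, which the controller sees after choosing its action. The inputs are exogenous: they do not depend on the play. Their law is unknown, except that after an arbitrary finite prefix it is invariant under time shifts. This covers all finite hidden Markov models, as well as stationary renewal processes with heavy tails, codings of irrational rotations, and mixtures of these. We want one strategy that ensures $p_1$ on all plays, and $p_2$ almost-surely under every such law.

\begin{example}
Let the inputs be bits $x_0x_1\dots$. At each step, before seeing the bit, the controller may \emph{probe}. A probe at time $n$ is a \emph{collision} if $x_n=1$ and a \emph{hit} if $x_nx_{n+1}=01$. The objective $p_2$ says: if $1$ occurs infinitely often and $11$ only finitely often, then there are infinitely many hits and finitely many collisions.

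An adversary who sees the probes defeats every controller. After a $1$ he plays $0$, and after a $0$ he plays $1$ unless this would create a hit without a collision.

Now let the inputs be eventually stationary and satisfy the premise of $p_2$. Let $g\geq 2$ be the least distance between consecutive $1$'s that occurs infinitely often. Probing $g-1$ steps after each $1$ satisfies $p_2$. The controller does not know $g$, but it can try every value again and again, and drop the current one whenever an interval $[2^i,2^{i+1})$ contains a collision or no hit. By the ergodic theorem, the distance $g$ almost-surely has positive frequency. So the controller eventually keeps one value forever, and $p_2$ holds.
\end{example}

In this example, the finite-state behavior to be learned is easy to guess. In general, it is not clear that one exists. The support of a stationary process may have no finite-state description, and any finite-state model that covers it then allows additional words. A strategy for that model may visit its even priorities only on the additional words, and lose on the real inputs.

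\para{Outline and contributions.} Our main result (Theorem~\ref{thm:main}) exchanges two quantifiers and enlarges the class of environments:
\begin{quote}
If every finite hidden Markov model of the inputs admits its own strategy for ``$p_1$ surely and $p_2$ almost-surely'', then one pure computable strategy achieves this for all eventually stationary inputs.
\end{quote}
We also prove that the existence of such a strategy is $\mathsf{EXPTIME}$-complete. When there is none, this is explained by a hidden Markov model of at most exponential size against which every strategy fails.

Section~\ref{sec:prelim} defines the setting. Section~\ref{sec:ec} contains the central argument. It introduces \emph{moving end-components}, which are end-components along a fixed input word, and transfers good end-components from finite-state models to individual words. Section~\ref{sec:main} adds the worst-case constraint and proves the main theorem. It also derives a statement without probabilities: Church's synthesis problem remains decidable when part of the specification is required only on inputs whose factors eventually all have positive frequency. Section~\ref{sec:limits} shows that probability thresholds, or factors of frequency zero, make the problem for MDPs undecidable.

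\para{Additional related work.} The results of~\cite{BRR17} have been extended to stochastic games~\cite{CP19,DG26} and to Boolean combinations of qualitative objectives~\cite{BGR20}. There, each part of the environment is either a known Markov chain or an adversary who sees the play. The closest work on unknown models is by K\v{r}et\'insk\'y, P\'erez and Raskin~\cite{KPR18}. They learn near-optimal mean-payoff under parity constraints, in a finite MDP whose support and a lower bound on whose probabilities are known. Multiple-environment MDPs~\cite{RS14} fix finitely many candidate models, and robust MDPs~\cite{ACGKS26} let an adversary pick distributions from given sets. Procedures that work for all stationary ergodic processes are classical for prediction and average loss~\cite{Orn78,Alg94}. We know of no earlier decision procedure for $\omega$-regular synthesis against stationary inputs of unknown law.

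Several ingredients come from earlier work. Rounds of growing length, with a fallback after a bad round, are used in~\cite{BRR17}. The game of Section~\ref{sec:main} adapts the \emph{jumping game} of Boja\'nczyk, Gimbert and Kelmendi~\cite{BGK17}. Trying candidates in turn is Gold's identification by enumeration~\cite{Gol67}. Searching for a finite-state opponent with a tree automaton follows~\cite{NV13,CDNV14}. Lemma~\ref{lem:run} is in the spirit of results on transductions of almost periodic sequences~\cite{MSU03}, and the ordinal ranks in Lemma~\ref{lem:good} are inspired by proofs of memoryless determinacy~\cite{EJ91}.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Core concepts}

\para{MDPs with inputs.} We write $\mathcal{D}(X)$ for the set of distributions on a finite set $X$. An \emph{MDP with inputs} is a tuple $\M=(S,A,\Sigma,\delta)$ with finite sets of states, actions and input letters. Each state $s$ has a non-empty set $A(s)\subseteq A$ of enabled actions, and $\delta(s,a,e)\in\mathcal{D}(S)$ for $a\in A(s)$ and $e\in\Sigma$. The support of $\delta(s,a,e)$ is $\Post(s,a,e)$. We call $\M$ \emph{deterministic} if all these supports are singletons. Ordinary MDPs are the case $|\Sigma|=1$.

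A \emph{pair} is some $(s,a)$ with $a\in A(s)$. For a set $B$ of pairs, $[B]$ is the set of states that appear in it.

\para{Plays and strategies.} A \emph{play} is a sequence $s_0a_0e_0s_1a_1e_1\dots$ with $a_n\in A(s_n)$ and $s_{n+1}\in\Post(s_n,a_n,e_n)$. A \emph{prefix} $\rho$ of a play ends in a state $\Last(\rho)$. A \emph{strategy} $\lambda$ maps each prefix $\rho$ to a distribution on $A(\Last(\rho))$. It is \emph{pure} if it uses no randomization. A play or prefix is \emph{consistent} with $\lambda$ if each of its actions has positive probability under $\lambda$; the input letters are unconstrained. We write $\lambda[\rho]$ for the strategy from $\Last(\rho)$ that behaves as $\lambda$ does after $\rho$.

A strategy $\lambda$, a state $s$ and a word $x\in\Sigma^\omega$ induce a probability measure $\Prob^{\lambda,x}_s$ on plays, under which $e_n=x_n$ for all $n$. We write $x[k,n)$ for $x_k\dots x_{n-1}$.

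\para{Sources.} A \emph{source} is a Borel probability measure $\mu$ on $\Sigma^\omega$. We set $\Prob^{\lambda,\mu}_s=\int\Prob^{\lambda,x}_s\,d\mu(x)$. A source is \emph{stationary} if it is shift-invariant. It is \emph{eventually stationary} if it is the law of a concatenation $UY$, where $Y$ has a stationary law and $U$ is a random finite word, possibly dependent on $Y$.

A \emph{finite-state source}, or hidden Markov model, is given by a finite set $\Gamma$, an initial state and a map $\Gamma\to\mathcal{D}(\Sigma\times\Gamma)$. At each step it draws a letter and its next state. Strategies see only the letters. The source is \emph{deterministic} if its current state and the emitted letter determine its next state.

\para{Objectives.} We fix priority functions $p_1,p_2\colon S\to\{1,\dots,d\}$, where $d\leq|S|+1$ without loss of generality. We also write $p_i$ for the set of plays on which the largest $p_i$-priority seen infinitely often is even. A non-empty set of states is \emph{good} if the maxima of $p_1$ and $p_2$ on it are both even.

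A \emph{goal} $g=(k_1,k_2)$ consists of two even priorities. It defines the set $S_g=\{s\mid p_1(s)\leq k_1,\ p_2(s)\leq k_2\}$ and two \emph{targets} $\{s\in S_g\mid p_i(s)=k_i\}$, for $i=1,2$. A set is good if and only if, for some goal $g$, it is included in $S_g$ and meets both targets of $g$.

\subsection{Technical tools}

\para{Sub-MDPs and end-components.} A \emph{sub-MDP} of $\M$ is a non-empty set $B$ of pairs such that $\Post(s,a,e)\subseteq[B]$ for all $(s,a)\in B$ and all $e\in\Sigma$. It is itself an MDP with inputs. In an ordinary MDP, an \emph{end-component} (EC) is a strongly connected sub-MDP. Under any strategy, the pairs used infinitely often almost-surely form an EC~\cite{BK08}.

We apply this to the ordinary MDP $\M\times\mu$ with states $S\times\Gamma$, obtained by feeding $\M$ with a deterministic finite-state source $\mu$. The property holds equally for strategies that see the past letters. An EC of $\M\times\mu$ is \emph{good} if its projection to $S$ is good.

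\para{Trees.} A \emph{tree} is a non-empty prefix-closed set $T\subseteq\Sigma^*$ in which every word has an extension by one letter. We use two classical results.
\begin{itemize}
\item[\textbf{(T1)}] If a formula of monadic second-order logic (MSO) over the full tree $\Sigma^*$ is satisfiable, then it is satisfied by an assignment of regular languages to its free set variables~\cite{Rab72}.
\item[\textbf{(T2)}] Emptiness of alternating parity tree automata is decidable in exponential time, and a non-empty automaton accepts a regular tree with a presentation of exponential size~\cite{MS95,EJ99}. Systems of modal fixed-point equations and their negations translate to such automata in polynomial time~\cite{Wil01}.
\end{itemize}

\para{Steady words and epochs.} The \emph{frequency} of a finite word $w$ in $x$ is the limit, if it exists, of the proportion of positions $k<n$ at which $w$ occurs. We call $x$ \emph{steady} if it has a suffix all of whose factors have a positive frequency. For $i\geq0$, \emph{epoch $i$} is the time interval $[2^i-1,2^{i+1}-1)$.

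\begin{lemma}
\label{lem:steady}
Every finite-state source is eventually stationary. Under an eventually stationary source, almost every word is steady.
\end{lemma}

\begin{proof}
When a finite-state source enters a bottom strongly connected component, draw a state independently from the stationary distribution of that component. Let $U$ be the word emitted until this state is visited. By the strong Markov property, the law of the remaining word is a mixture of stationary laws, so it is stationary.

Now let $Y$ be stationary. By Birkhoff's ergodic theorem, the frequency $\varphi_w$ of $w$ in $Y$ exists almost-surely, and it is the conditional probability that $Y$ starts with $w$ given the invariant $\sigma$-algebra. So the event ``$\varphi_w=0$ and $w$ occurs at position $0$'' has probability zero. By stationarity, the same holds at every position. There are countably many words and positions, so almost-surely all factors of $Y$ have positive frequency.
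\end{proof}

\begin{lemma}
\label{lem:run}
Let $x$ be steady, let $m_0m_1\dots$ be the run of a deterministic finite automaton on $x$, and let $y_n=(m_n,x_n)$.
\begin{enumerate}
\item For all large $N$, every factor of $y[N,\infty)$ occurs infinitely often in $y$.
\item If a non-empty word $w$ occurs infinitely often in $y$, then there is $c>0$ such that, for all large $i$, epoch $i$ contains at least $c2^i$ occurrences of $w$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $L$ be the set of non-empty words that occur infinitely often in $x$. They all have positive frequency, and for large $n$ all non-empty prefixes of $x[n,\infty)$ are in $L$.

For Point 1, let $\mathtt{Rare}(v)$ be the set of automaton states $m$ such that $v$ occurs at only finitely many positions $n$ with $m_n=m$. This set can only grow when $v$ is extended to the right. Choose $v\in L$ for which it has maximal size. At a late enough occurrence $N$ of $v$, we have $m_N\notin\mathtt{Rare}(v)$. Every longer prefix $v'$ of $x[N,\infty)$ is in $L$, so $\mathtt{Rare}(v')=\mathtt{Rare}(v)$ and $m_N\notin\mathtt{Rare}(v')$. Hence every prefix of $y[N,\infty)$ occurs infinitely often. This proves the claim for $N$ and all later positions.

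For Point 2, let $\mathtt{Cov}(v)$ be the set of states $m$ such that the run from $m$ on $v$, written as a sequence of states paired with letters, contains $w$. This set also grows under extension to the right. Choose $v\in L$ for which it has maximal size, and let $n$ be a late occurrence of $v$. As $w$ occurs after $n$, some prefix $v'$ of $x[n,\infty)$ extending $v$ satisfies $m_n\in\mathtt{Cov}(v')=\mathtt{Cov}(v)$. So every late occurrence of $v$ covers an occurrence of $w$. Epoch $i$ contains $(\varphi+o(1))2^i$ occurrences of $v$, where $\varphi>0$ is the frequency of $v$. Each occurrence of $w$ is covered by at most $|v|$ of them, and the claim follows.
\end{proof}

\subsection{The beyond worst-case framework with unknown inputs}

We write $s,\lambda\models\Sure(p_1)$ if all plays from $s$ consistent with $\lambda$ satisfy $p_1$, whatever their input letters. We write $s,\lambda\models\AS_\mu(p_2)$ if $\Prob^{\lambda,\mu}_s[p_2]=1$. Given $\M$ and an initial state $s_0$, we compare three properties.
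\begin{itemize}
\item[\textbf{(A)}] For every finite-state source $\mu$, there is a strategy $\lambda$ with $s_0,\lambda\models\Sure(p_1)\wedge\AS_\mu(p_2)$.
\item[\textbf{(B)}] There is a strategy $\lambda$ with $s_0,\lambda\models\Sure(p_1)\wedge\AS_\mu(p_2)$ for every eventually stationary source $\mu$.
\item[\textbf{(C)}] There is a pure computable strategy $\lambda$ with $s_0,\lambda\models\Sure(p_1)$ and $\Prob^{\lambda,x}_{s_0}[p_2]=1$ for every steady word $x$.
\end{itemize}
By Lemma~\ref{lem:steady}, (C) implies (B) and (B) implies (A). We will prove that (A) implies (C).

\section{End-components along an input word}
\label{sec:ec}

\para{Overview and key lemma.} In this section we set the worst-case constraint aside and study MDPs in which no deterministic finite-state source is hopeless for the controller.

\begin{definition}
An MDP with inputs is \emph{viable} if, for every state $s$ and every deterministic finite-state source $\mu$, some strategy $\lambda$ satisfies $\Prob^{\lambda,\mu}_s[p_1\cap p_2]>0$.
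\end{definition}

A \emph{rule} consists of a deterministic finite automaton over $\Sigma$ and a table that gives an action in $A(s)$ for each automaton state $m$, state $s\in S$ and set $V\subseteq S$. When the rule is played at time $n$, $m$ is the state reached on $x[0,n)$, $s$ is the current state, and $V$ is the set of states visited so far in the current epoch, including $s$. Rules are finite objects, so they can be enumerated.

An epoch \emph{succeeds} if the set of states visited during it is good. If all but finitely many epochs of a play succeed, then the play satisfies $p_1$ and $p_2$.

\begin{lemma}
\label{lem:key}
Let $\M$ be viable and $x$ be steady. There are a rule and an index $i_0$ with the following property. If the rule is played on input $x$ from the beginning of an epoch $i\geq i_0$, in any state, then with probability at least $\frac12$ all epochs after epoch $i$ succeed.
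\end{lemma}

We fix a viable $\M$ and a steady $x$ for the rest of the section. In Sect.~\ref{subsec:moving} we define end-components along $x$. In Sect.~\ref{subsec:exist} we show that good ones exist, and in Sect.~\ref{subsec:rule} we turn them into a rule.

\subsection{Moving end-components}
\label{subsec:moving}

A sequence $(z_n)_{n\geq0}$ over a finite set is \emph{finite-state} if there is a deterministic finite automaton whose state after reading $x[0,n)$ determines $z_n$. Such sequences are closed under pointwise operations and under changing finitely many terms. Moreover, if $z$ is finite-state, $z'$ takes finitely many values, and $z'_{n+1}$ is a fixed function of $(z'_n,z_n,x_n)$ for all large $n$, then $z'$ is finite-state. A \emph{region} is a finite-state sequence of subsets of $S$.

A \emph{tube} is a finite-state sequence $K=(K_n)$ of sets of pairs such that
\[
(s,a)\in K_n\implies\Post(s,a,x_n)\subseteq[K_{n+1}].
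\]
Its \emph{nodes} are the $(n,s)$ with $s\in[K_n]$. It has an edge from $(n,s)$ to $(n+1,s')$ if $s'\in\Post(s,a,x_n)$ for some $(s,a)\in K_n$. It \emph{lies in} a region $\Omega$ if $[K_n]\subseteq\Omega_n$ for all $n$.

Finite unions of tubes are tubes. A non-empty tube has nodes at all large times, so a family of non-empty tubes that are pairwise \emph{disjoint}, i.e., share no node, has at most $|S|$ members. For a node $\nu$ of $K$, let $K\langle\nu\rangle$ consist of the pairs of $K$ at the nodes reachable from $\nu$. This is again a tube, by the subset construction.

\begin{definition}
A \emph{moving EC} is a non-empty tube $C$ such that, for each node $\nu$ of $C$, we have $C\langle\nu\rangle_n=C_n$ for all large $n$. It is \emph{good} if the set $\Inf(C)$ of states that belong to infinitely many $[C_n]$ is good. A \emph{bottom} of a tube $K$ is a moving EC of the form $K\langle\nu\rangle$.
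\end{definition}

\begin{lemma}
\label{lem:bottom}
Let $K$ be a tube.
\begin{enumerate}
\item Every node of $K$ can reach a node $\nu$ such that $K\langle\nu\rangle$ is a bottom.
\item If a bottom $D$ of $K$ shares a node with a moving EC $C\subseteq K$, then $C_n\subseteq D_n$ for all large $n$.
\end{enumerate}
\end{lemma}

\begin{proof}
Among the reachable nodes, choose $\nu$ that minimizes $r=\liminf_n|[K\langle\nu\rangle_n]|$. Let $\nu'$ be a node of $K\langle\nu\rangle$. Then $K\langle\nu'\rangle\subseteq K\langle\nu\rangle$, and $K\langle\nu'\rangle$ has at least $r$ nodes at all large times. At a large time where $K\langle\nu\rangle$ has exactly $r$ nodes, the two tubes therefore have the same nodes. They coincide from then on, which proves Point 1.

For Point 2, a shared node $\nu$ gives $C\langle\nu\rangle\subseteq K\langle\nu\rangle\subseteq D$.
\end{proof}

The next lemma shows that the absence of good moving ECs is witnessed by finitely many regions.

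\begin{lemma}
\label{lem:layers}
Let $R$ be a region in which no good moving EC lies, and let $g$ be a goal. There are regions
\[
R\cap S_g=\Omega^1\supseteq\Omega^2\supseteq\dots\supseteq\Omega^{r+1}=\emptyset
\]
and targets $F^1,\dots,F^r$ of $g$ such that the following holds for each $i\leq r$. In every tube that lies in $\Omega^i$, only finitely many nodes $(n,s)$ with $s\in\Omega^i_n\setminus\Omega^{i+1}_n$ have a path to a state of $F^i$.
\end{lemma}

\begin{proof}
Assume that $\Omega^i$ is defined. If no non-empty tube lies in it, set $\Omega^{i+1}=\emptyset$, take either target as $F^i$, and stop. Otherwise, take a maximal family $C^1,\dots,C^h$ of pairwise disjoint moving ECs lying in $\Omega^i$. It is non-empty by Lemma~\ref{lem:bottom}.

We claim that there are an index $j$ and a target $F$ of $g$ such that, in every tube lying in $\Omega^i$, only finitely many nodes of $C^j$ have a path to $F$. Suppose not. For each $j$ and $F$, pick a tube that violates this. Let $K$ be the union of these tubes and of all the $C^j$, and let $D$ be a bottom of $K$. By maximality of the family, $D$ shares a node with some $C^j$. By Lemma~\ref{lem:bottom}, it contains all late nodes of $C^j$. Since $D$ is closed under the edges of $K$, the set $\Inf(D)$ meets both targets of $g$. As $D$ lies in $R\cap S_g$, it is a good moving EC lying in $R$, a contradiction.

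For $j$ and $F$ given by the claim, set $F^i=F$ and $\Omega^{i+1}_n=\Omega^i_n\setminus[C^j_n]$. This removes a state at every large time, so it happens at most $|S|$ times.
\end{proof}

\subsection{Existence of good moving end-components}
\label{subsec:exist}

A region $R$ is \emph{closed} if $\Post(s,a,x_n)\subseteq R_{n+1}$ for all $n$, all $s\in R_n$ and all $a\in A(s)$.

\begin{lemma}
\label{lem:good}
A good moving EC lies in every non-empty closed region.
\end{lemma}

The proof uses (T1) twice. The first use extends viability from regular trees of inputs to all trees. The strategies obtained in this way depend on the tree and need not be finite-state. We merge them into one strategy that serves all trees, and the second use of (T1) makes that strategy finite-state.

\begin{proof}
Suppose that the non-empty closed region $R$ is a counterexample. Apply Lemma~\ref{lem:layers} to every goal. For an \emph{index} $\iota=(g,i)$, write $\Omega^\iota$ and $F^\iota$ for the $i$-th region and target obtained for $g$, and write $\Delta^\iota$ for the difference between $\Omega^\iota$ and the next region.

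Take one automaton whose run $(m_n)$ on $x$ determines $R_n$ and all the $\Omega^\iota_n$, and let $y_n=(m_n,x_n)$. Choose $N$ as in Point 1 of Lemma~\ref{lem:run}, with $R_N\neq\emptyset$. For $u\in\Sigma^*$, let $m(u)$ be the state reached from $m_N$ on $u$. Let $T_0$ be the set of words whose run from $m_N$ uses only transitions $(m_n,x_n)$ with $n\geq N$. This is a regular tree, and in this proof all trees are subsets of $T_0$.

For $u\in T_0$, the state $m(u)$ determines sets $R(u)$, $\Omega^\iota(u)$ and $\Delta^\iota(u)$. Since $R$ is closed,
\begin{equation}
\label{eq:closed}
ue\in T_0,\ s\in R(u),\ a\in A(s)\implies\Post(s,a,e)\subseteq R(ue).
\end{equation}

A \emph{position} is a triple $(u,\iota,s)$ of a word, an index and a state. A \emph{selector} $f$ assigns to each position $(u,\iota,s)$ an action in $A(s)$. An \emph{$f$-move in $T$} leads from $(u,\iota,s)$ to any $(ue,\iota,s')$ with $ue\in T$ and $s'\in\Post(s,f(u,\iota,s),e)$. A position whose word is in $T$ is \emph{$f$-safe in $T$} if every position $(v,\iota,s')$ reachable from it by zero or more $f$-moves in $T$ satisfies $s'\in\Omega^\iota(v)$. It is \emph{safe in $T$} if it is $f$-safe in $T$ for some $f$.

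An \emph{excursion in $T$} consists of an index $\iota$, words $u_0,\dots,u_k\in T$ with $k\geq1$ and $u_{j+1}=u_je_j$, states $t_0,\dots,t_k$, and actions $a_j\in A(t_j)$ for $j<k$, such that
\[
t_0\in\Delta^\iota(u_0),\qquad t_{j+1}\in\Post(t_j,a_j,e_j),\qquad t_k\in F^\iota.
\]
Its \emph{outcomes in $T$} are all positions $(u_je,\iota,s')$ with $j<k$, $u_je\in T$ and $s'\in\Post(t_j,a_j,e)$. The excursion is safe, or $f$-safe, in $T$ if all its outcomes in $T$ are.

These notions are MSO-definable in $T$ and $f$. Indeed, selectors and excursions are labelings by finite alphabets, $T_0$ and the sets determined by $m(u)$ are regular, and reachability is definable.

\smallskip\noindent\emph{Step 1: every tree has a safe excursion.} Otherwise, by (T1), some regular tree $T$ has none. Let $\mu$ draw each letter uniformly among those that keep the emitted word in $T$. This is a deterministic finite-state source, whose state after $u$ we take to be $(u^{-1}T,m(u))$.

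Start $\M\times\mu$ in a state of $R(\varepsilon)$. By viability, some good EC $E$ is reachable. Let $g$ be a goal witnessing that $E$ is good. Say that $(u,s)$ \emph{is in $E$} if $u\in T$ and $s$, together with the source state after $u$, is a state of $E$. By~\eqref{eq:closed}, all such $(u,s)$ satisfy $s\in R(u)\cap S_g=\Omega^{(g,1)}(u)$. Take the largest $i$ such that all of them satisfy $s\in\Omega^{(g,i)}(u)$, and let $\iota=(g,i)$.

If $(u,s)$ is in $E$, then $(u,\iota,s)$ is safe in $T$, by playing the actions of $E$. By the choice of $i$, some $(u,s)$ in $E$ has $s\in\Delta^\iota(u)$. A non-empty path of $E$ from there to $F^\iota$ gives an excursion whose outcomes are all in $E$. This excursion is safe in $T$, a contradiction.

\smallskip\noindent\emph{Step 2: there is one selector $f$ such that every tree has an $f$-safe excursion.} We define a decreasing transfinite sequence $(T_\alpha)$ starting from $T_0$. If $T_\alpha$ is a tree, choose an excursion $\xi_\alpha$ that is safe in $T_\alpha$, and let $w_\alpha$ be its last word. Let $T_{\alpha+1}$ be the union of all trees included in $T_\alpha\setminus\{w_\alpha\}$. It is a tree or is empty. At limit ordinals take the intersection, which is a tree because $\Sigma$ is finite. The sequence decreases strictly, so it ends with $\emptyset$.

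The \emph{rank} of a position is the least $\alpha$, if any, such that it is safe in $T_\alpha$. If a position $\pi$ has rank $\beta$, choose a selector for which $\pi$ is safe in $T_\beta$, and let $f(\pi)$ be the action of this selector at $\pi$. On positions without a rank, $f$ is arbitrary. Every $f$-move in $T_\beta$ from a position of rank $\beta$ then leads to a position of rank at most $\beta$.

Let $T$ be any tree. The least ordinal at which the inclusion $T\subseteq T_\beta$ fails is a successor $\alpha+1$. Thus $T\subseteq T_\alpha$ and $w_\alpha\in T$, so $\xi_\alpha$ is an excursion in $T$. Consider the positions $(u,\iota,s)$ with $u\in T$ and rank at most $\alpha$. They all satisfy $s\in\Omega^\iota(u)$. They are closed under $f$-moves in $T$, because $T\subseteq T_\beta$ for all $\beta\leq\alpha$. So they are all $f$-safe in $T$. The outcomes of $\xi_\alpha$ in $T$ are safe in $T_\alpha$, so they are among these positions. Hence $\xi_\alpha$ is $f$-safe in $T$.

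\smallskip\noindent\emph{Step 3: the selector can be finite-state.} The statement ``every tree has an $f$-safe excursion'' is an MSO property of $f$, and it is satisfiable by Step 2. By (T1), we may assume that $f(u,\cdot,\cdot)$ is computed by a finite automaton reading $u$.

\smallskip\noindent\emph{Step 4: back to the word $x$.} Consider the tree
\[
T_x=\{x[n,n')\mid N\leq n\leq n',\ m_n=m_N\}.
\]
Take an excursion that is $f$-safe in $T_x$, with the notation above. For $v\in\Sigma^*$, define a set of states $X(v)$ and a set of pairs $H(v)$ by $X(\varepsilon)=\emptyset$ and
\begin{align*}
H(v)&=\{(s,f(v,\iota,s))\mid s\in X(v)\}\ \cup\ \{(t_j,a_j)\mid j<k,\ v=u_j\},\\
X(ve)&=\textstyle\bigcup_{(s,a)\in H(v)}\Post(s,a,e).
\end{align*}
By induction on $v\in T_x$, the position $(v,\iota,s)$ is $f$-safe in $T_x$ for every $s\in X(v)$. Also $t_0\in\Omega^\iota(u_0)$, and $t_j\in X(u_j)$ for $j\geq1$. Hence $[H(v)]\subseteq\Omega^\iota(v)$ for all $v\in T_x$.

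By Step 3, a finite automaton computes $H(v)$. It stores $X(v)$, the state of the automaton for $f$, and the word $v$ as long as it is a prefix of $u_k$. We launch a copy of this automaton at each visit to $m_N$ from time $N$ on:
\[
K_n=\bigcup\{H(x[l,n))\mid N\leq l\leq n,\ m_l=m_N\}.
\]
The sequence $K$ is finite-state, since it suffices to store the set of current states of the copies. It is a tube by the definition of $X$, and it lies in $\Omega^\iota$.

As $u_k\in T_x$, the choice of $N$ gives infinitely many positions $l\geq N$ with $m_l=m_N$ at which $u_k$ occurs. For each of them, $K$ has a path from the node $(l+|u_0|,t_0)$ to $F^\iota$, and $t_0\in\Delta^\iota_{l+|u_0|}$. This contradicts Lemma~\ref{lem:layers}.
\end{proof}

\subsection{From moving end-components to rules}
\label{subsec:rule}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
Let $K$ be the tube that contains all pairs at all times. Take a maximal family $D^1,\dots,D^h$ of pairwise disjoint bottoms of $K$. By Lemma~\ref{lem:bottom}, every node of $K$ can reach all late nodes of some $D^j$. Each sequence $([D^j_n])_n$ is a non-empty closed region, so a good moving EC $C^j$ lies in it by Lemma~\ref{lem:good}. The $C^j$ are pairwise disjoint, and every node of $K$ can reach their union $C$.

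Call an enabled action $a$ \emph{legal} at $(n,s)$ if $(s,a)\in C_n$ or $s\notin[C_n]$. Under legal actions, a play that enters $C^j$ stays in $C^j$.

Take an automaton whose run $(m_n)$ determines all the $C^j_n$, and let $y_n=(m_n,x_n)$. Choose $N$ as in Point 1 of Lemma~\ref{lem:run}, so large that $[C^j_n]\subseteq\Inf(C^j)$ for all $j$ and all $n\geq N$. Choose $\ell\geq1$ such that, by legal paths that end by time $N+\ell$,
\begin{itemize}
\item every node $(N,s)$ can reach $C$, and
\item every node $(N,s)$ of $C^j$ can reach every state of $\Inf(C^j)$.
\end{itemize}
The word $y[N,N+\ell)$ occurs infinitely often. So, for some $\theta$, it occurs infinitely often at positions $n\equiv\theta\pmod\ell$. We call the corresponding intervals $[n,n+\ell]$ \emph{windows}. Two windows share at most an endpoint. Apply Point 2 of Lemma~\ref{lem:run} to the automaton extended with a counter modulo $\ell$. It gives $c>0$ such that every late epoch $i$ contains at least $c2^i$ windows.

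The rule uses this extended automaton. At time $n$, in state $s$ and with visited set $V$, let $r=(n-\theta)\bmod\ell$. If $m_n=m_{N+r}$, the rule looks for a legal path from $(N+r,s)$ that ends by time $N+\ell$. This path must end in $C$ if $s\notin[C_n]$, and in a state outside $V$ if $s\in[C_n]$. If there is one, the rule plays the first action of a shortest one. In all other cases it plays a fixed legal action. Thus it only plays legal actions.

Let $\eta$ be the $\ell$-th power of the least positive transition probability of $\M$. Inside a window, the inputs and the legal actions are the same as between times $N$ and $N+\ell$. So, whatever happened before the window:
\begin{itemize}
\item if the play starts the window outside $C$, it enters $C$ during the window with probability at least $\eta$;
\item if it starts the window in $C^j$ and $\Inf(C^j)\not\subseteq V$, it visits a state outside $V$ during the window with probability at least $\eta$.
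\end{itemize}

Start the rule at a late epoch $i$. The play fails to enter $C$ during this epoch with probability at most $(1-\eta)^{c2^i}$. Now consider an epoch $i'>i$ that starts in $C^j$. It visits only states of $\Inf(C^j)$, so it succeeds if it visits all of them. Take $|S|$ disjoint groups of $\lfloor c2^{i'}/|S|\rfloor$ windows in this epoch. If a state of $\Inf(C^j)$ is missed, then some group brings no new state. This has probability at most $|S|(1-\eta)^{\lfloor c2^{i'}/|S|\rfloor}$. The sum of all these bounds tends to $0$ as $i$ grows, so it is below $\frac12$ from some $i_0$ on.
\end{proof}

\section{Almost-sure parity under parity constraints and unknown inputs}
\label{sec:main}

\para{Overview and key lemma.} We return to an arbitrary $\M$. Lemma~\ref{lem:key} suggests trying rules one after another. On some plays this search never ends, and $p_1$ must hold on those plays too. We control them with a version of the jumping game of~\cite{BGK17}.

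Let $\M^+$ be $\M$ with a register for the largest $p_1$-priority entered so far. Its states are $S\times\{0,\dots,d\}$. When $\M$ moves from $s$ to $s'$, $\M^+$ moves from $(s,k)$ to $(s',\max(k,p_1(s')))$. The priorities of $(s,k)$ are those of $s$.

\begin{definition}
The \emph{jumping game} of $\M$ is played as follows. In $s\in S$, player 1 chooses a viable sub-MDP $B$ of $\M^+$ with $(s,0)\in[B]$, and loses if there is none. Player 2 then chooses $(s',k)\in[B]$ with $k\geq1$. The round has priority $k$, and the game continues from $s'$. Player 1 wins an infinite play if the largest priority seen infinitely often is even.
\end{definition}

This is a finite parity game, so player 1 has a memoryless strategy that wins from his whole winning region~\cite{EJ91}.

\begin{lemma}
\label{lem:jump}
If player 1 wins the jumping game from $s_0$, then \textup{(C)} holds. If \textup{(A)} holds, then player 1 wins the jumping game from $s_0$.
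\end{lemma}

We prove the two implications in Sect.~\ref{subsec:suf} and Sect.~\ref{subsec:nec}, and study the complexity in Sect.~\ref{subsec:algo}.

\subsection{From the game to a strategy (sufficient condition)}
\label{subsec:suf}

Let $W\subseteq S$ be the winning region of player 1, with $s_0\in W$, and let $s\mapsto B_s$ be a memoryless winning strategy. Fix a computable sequence $\kappa^0,\kappa^1,\dots$ of tuples $\kappa^j=(\kappa^j_s)_{s\in W}$, where $\kappa^j_s$ is a rule for $B_s$, in which every such tuple appears infinitely often.

\begin{definition}
\label{def:strategy}
The strategy $\lambda^*$ plays in phases $j=0,1,\dots$. Phase $j$ starts at the beginning of an epoch, in some state $s\in W$.
\begin{itemize}
\item[\textbf{a)}] Reset the register to $0$ and play the rule $\kappa^j_s$ in $B_s$ from $(s,0)$. The automaton of the rule is run on all inputs received since time $0$.
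\item[\textbf{b)}] If an epoch other than the first one of the phase does not succeed, start phase $j+1$ at the beginning of the next epoch.
\end{itemize}
\end{definition}

When a phase ends, the current state $(s',k)$ is in $[B_s]$ and has $k\geq1$. It is therefore a possible move of player 2, so $s'\in W$. Thus $\lambda^*$ is well defined. It is pure and computable.

\begin{proof}[Proof of the first implication of Lemma~\ref{lem:jump}]
We first consider $\Sure(p_1)$. If a consistent play has finitely many phases, then all its late epochs succeed, so it satisfies both $p_1$ and $p_2$. If it has infinitely many, then the states $(s',k)$ at which the phases end form a play of the jumping game that follows the winning strategy. Each $k$ is the largest $p_1$-priority entered during its phase, so the play satisfies $p_1$.

Now let $x$ be steady. Lemma~\ref{lem:key} gives a rule for each viable MDP $B_s$. Let $\kappa$ be the tuple of these rules and $i_0$ the largest of their indices. Phase $j$ starts in an epoch of index at least $j$. So if $j\geq i_0$ and $\kappa^j=\kappa$, then, given any prefix after which phase $j$ starts, this phase lasts forever with probability at least $\frac12$. There are infinitely many such $j$. Hence there are almost-surely finitely many phases, and $\Prob^{\lambda^*,x}_{s_0}[p_2]=1$.
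\end{proof}

\subsection{From a strategy to the game (necessary condition)}
\label{subsec:nec}

\para{A hardest source.} For each sub-MDP $B$ of $\M^+$ that is not viable, fix a deterministic finite-state source $\mu_B$ that witnesses this. Let $\mathcal{N}$ consist of these finitely many sources and the uniform source.

Let $\mu^*$ emit uniform letters for a geometrically distributed number of steps, possibly zero, and then behave as a uniformly chosen member of $\mathcal{N}$. This is a finite-state source. It is a mixture, with positive weights, of all the sources $u\mu$ that emit a word $u\in\Sigma^*$ and then follow some $\mu\in\mathcal{N}$.

\begin{proof}[Proof of the second implication of Lemma~\ref{lem:jump}]
We use (A) only for $\mu^*$. Let $\lambda$ satisfy $s_0,\lambda\models\Sure(p_1)\wedge\AS_{\mu^*}(p_2)$. Then $\lambda$ ensures $p_1\cap p_2$ almost-surely against each source $u\mu$. A consistent prefix $\rho$ from $s_0$ with input word $u$ has positive probability under $u\mu$. Conditioning on $\rho$, and using that parity objectives ignore finite prefixes, we obtain
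\begin{equation}
\label{eq:residual}
\Prob^{\lambda[\rho],\mu}_{\Last(\rho)}[p_1\cap p_2]=1\qquad\text{for all consistent $\rho$ and all $\mu\in\mathcal{N}$.}
\end{equation}

For a consistent prefix $\rho$, let $B_\rho$ be the set of pairs of $\M^+$ that occur on plays from $(\Last(\rho),0)$ consistent with $\lambda[\rho]$. It is a sub-MDP, since consistency does not constrain the inputs. Each of its states is reached by some consistent extension $\rho'$ of $\rho$, and from there $\lambda[\rho']$ uses only pairs of $B_\rho$. By~\eqref{eq:residual}, no source in $\mathcal{N}$ can witness that $B_\rho$ is not viable. So $B_\rho$ is viable.

In the jumping game, player 1 maintains a consistent prefix $\rho$ that ends in the current state, starting with $\rho=s_0$, and he plays $B_\rho$. When player 2 picks $(s',k)$, player 1 extends $\rho$ by a non-empty consistent segment that ends in $s'$ and whose largest entered $p_1$-priority is $k$. In the limit he obtains a play consistent with $\lambda$. This play satisfies $p_1$, so player 1 wins.
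\end{proof}

\subsection{Algorithm}
\label{subsec:algo}

\begin{lemma}
\label{lem:viable}
Viability depends only on the supports of the transitions and is decidable in exponential time. When it fails, a deterministic source of at most exponential size witnesses this.
\end{lemma}

\begin{proof}
Let $T$ be any tree over $\Sigma$. The $a$-successors of $(u,s)\in T\times S$ are the $(ue,s')$ with $ue\in T$ and $s'\in\Post(s,a,e)$. Let $\Pre(Y,X)$ be the set of $(u,s)$ such that, for some $a\in A(s)$, all $a$-successors are in $Y$ and at least one is in $X$. Identifying a set of states $F$ with $T\times F$, define by greatest and least fixed points
\begin{align*}
Y_g&=\mathrm{gfp}\,Y.\ \Big(S_g\cap\bigcap_{F\text{ target of }g}\mathrm{lfp}\,X.\ \Pre(Y,X\cup F)\Big),\\
Z&=\mathrm{lfp}\,X.\ \Big(\bigcup_gY_g\ \cup\ \Pre(T\times S,X)\Big).
\end{align*}

Let $T$ be the set of finite words that a deterministic finite-state source $\mu$ emits with positive probability. Membership of $(u,s)$ in these sets then depends only on $s$ and the source state after $u$, so we may read them in $\M\times\mu$. Every good EC is included in some $Y_g$. Conversely, from $Y_g$, play uniformly among the actions that stay in $Y_g$. This gives a finite Markov chain within $S_g$ in which both targets are always reachable, so $p_1\cap p_2$ holds almost-surely. The controller can play in this way because it can compute the source state from the letters. Hence $(\varepsilon,s)\in Z$ if and only if some strategy achieves $p_1\cap p_2$ from $s$ with positive probability against $\mu$.

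The trees that arise from such sources are exactly the regular ones. So viability fails if and only if $(\varepsilon,s)\notin Z$ for some state $s$ and some regular tree $T$. With one copy of each fixed-point variable per state, the definitions above form a system of modal equations of polynomial size that mentions only $\Post$. The lemma follows from (T2).
\end{proof}

\begin{theorem}
\label{thm:main}
Let $\M$ be an MDP with inputs, $s_0$ a state, and $p_1,p_2$ two priority functions.
\begin{enumerate}
\item Properties \textup{(A)}, \textup{(B)} and \textup{(C)} are equivalent.
\item If they hold, a program for a strategy as in \textup{(C)} can be computed in exponential time from $p_1$, $p_2$ and the supports of $\delta$. If they fail, \textup{(A)} fails for a finite-state source of at most exponential size.
\item Deciding whether they hold is $\mathsf{EXPTIME}$-complete. It is hard already when $\M$ is deterministic and $p_1$ is constant.
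\end{enumerate}
\end{theorem}

\begin{proof}
Point 1 follows from Lemma~\ref{lem:steady} and Lemma~\ref{lem:jump}. The algorithm is as follows.
\begin{enumerate}
\item List the sub-MDPs of $\M^+$, of which there are at most $2^{|S|(d+1)|A|}$. Test each for viability using Lemma~\ref{lem:viable}.
\item Solve the jumping game. It has exponentially many positions and $d$ priorities, so this takes exponential time.
\item If player 1 wins from $s_0$, return the table $(B_s)_{s\in W}$, which specifies $\lambda^*$. Otherwise return $\mu^*$.
\end{enumerate}
In the last case, no strategy works against $\mu^*$, by Sect.~\ref{subsec:nec}. This source combines at most exponentially many sources of at most exponential size. This proves Point 2 and the upper bound.

\smallskip\noindent\emph{Lower bound.} We reduce from acceptance by an alternating Turing machine with polynomial space~\cite{CKS81}. We assume that all branches from the initial configuration halt, and that each non-halting configuration has two successors, numbered $0$ and $1$.

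The \emph{transcript} of a branch lists its configurations, with the chosen bit between consecutive ones. The bit is preceded by the letter $?$ if the choice is universal. The transcript ends with the letter $\$$ if the last configuration is accepting, and with that configuration otherwise. A word is \emph{valid} if it is a prefix of a transcript. There are finitely many valid words. One can build in polynomial time deterministic automata $\mathcal{A}_1,\dots,\mathcal{A}_n$ such that a word is invalid exactly when it drives at least one of them into an error sink. The automaton $\mathcal{A}_j$ checks the format and the $j$-th tape cell of each configuration.

The deterministic MDP $\M$ runs one $\mathcal{A}_j$ on the input, initially $\mathcal{A}_1$. After each $\$$ it restarts, with an index $j$ chosen by the controller. After each letter $?$, the controller may \emph{exclude} one bit for the next step. We let $p_1$ be constantly $2$. The $p_2$-priority of a step, which is stored in the next state, is given by the first case that applies:
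\begin{itemize}
\item $5$ if the letter is the excluded bit;
\item $4$ if a bit was excluded, or if $\mathcal{A}_j$ is in its sink after reading the letter;
\item $3$ if the letter is $\$$;
\item $2$ otherwise.
\end{itemize}

Suppose that the machine accepts. Consider the finite-state source that emits transcripts forever, making existential choices that preserve acceptance and drawing universal bits uniformly. No automaton reaches its sink, and $\$$ occurs infinitely often. Each exclusion yields priority $5$ with probability $\frac12$. So the largest priority seen infinitely often is almost-surely $3$ or $5$, and (A) fails.

Suppose that the machine rejects. We show that $\M$ is viable. Fix any state of $\M$ and a deterministic finite-state source, whose state we may assume to record the last letter. Fix a reachable bottom strongly connected component of the source. In each of the following cases, the controller satisfies $p_2$ almost-surely once this component is reached.
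\begin{itemize}
\item The component never emits $\$$. Then the controller never excludes a bit.
\item Some state of the component that is entered by $?$ gives probability zero to one of the bits. Then the controller excludes that bit in that state, and excludes nothing elsewhere.
\item Neither case applies. Start in a state of the component entered by $\$$ and follow transitions of positive probability. After each $?$, choose a bit leading to a configuration from which the machine rejects. While the emitted word is valid, the machine rejects from all its configurations, so the word contains no $\$$. We eventually obtain an invalid word with no $\$$ before its last letter, and some $\mathcal{A}_j$ detects it. The controller always chooses this $j$ and never excludes a bit. Almost-surely this word follows a $\$$ infinitely often, so priority $4$ is seen infinitely often.
\end{itemize}
Thus $\M$ is viable, and so is the sub-MDP of $\M^+$ formed by the states $S\times\{0,2\}$ with all their actions. Player 1 wins the jumping game by always choosing it, so (C) holds.
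\end{proof}

Infinite memory is necessary in general, since it is already necessary for $|\Sigma|=1$~\cite{BRR17}.

When $\M$ is deterministic, a pure strategy produces a single play on each input word. This is the setting of Church's problem~\cite{BL69}, and Theorem~\ref{thm:main} then gives a statement without probabilities.

\begin{corollary}
For deterministic $\M$, it is $\mathsf{EXPTIME}$-complete to decide whether some pure strategy satisfies $p_1$ on every input word and $p_2$ on every steady input word. If there is such a strategy, there is a computable one.
\end{corollary}

\begin{proof}
Such a strategy witnesses (B) by Lemma~\ref{lem:steady}. Conversely, any witness for (C) is such a strategy.
\end{proof}

\section{Threshold probability and larger classes of inputs}
\label{sec:limits}

Theorem~\ref{thm:main} concerns probability one, and words whose recurring factors have positive frequency. Relaxing either condition makes the problem undecidable. Both statements follow directly from known results on probabilistic automata.

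\begin{theorem}
The following problems are undecidable, even if $\M$ has a single action and $p_1$ is constant.
\begin{enumerate}
\item Is there a strategy that ensures $p_1$ surely, and $p_2$ with probability at least $\frac12$ under every eventually stationary source?
\item Is there a strategy that ensures $p_1$ surely, and $p_2$ almost-surely on every word in which each finite word has a frequency, possibly zero?
\end{enumerate}
\end{theorem}

\begin{proof}
Let $p_1$ be constantly $2$. For Point 1, it is undecidable whether a probabilistic finite automaton accepts some word with probability greater than $\frac12$~\cite{Paz71}. Let $\M$ simulate the automaton, with $p_2=2$, until a new letter $\#$ is read. It then moves to a sink, where $p_2=1$ if the current state is accepting and $p_2=2$ otherwise. If no word is accepted with probability greater than $\frac12$, then $p_2$ has probability at least $\frac12$ on every input. If some word $w$ is, then the requirement fails for the eventually stationary source that emits $w\#^\omega$.

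For Point 2, it is undecidable whether a probabilistic B\"uchi automaton accepts some infinite word with positive probability~\cite{BBG08}. Let $\M$ simulate the automaton, with a new letter $\#$ that leaves the automaton's state unchanged. A step has $p_2$-priority $3$ if it reads a letter other than $\#$ and enters an accepting state, and priority $2$ otherwise. Then $p_2$ fails with positive probability exactly on the inputs that become, after erasing $\#$, an infinite word accepted with positive probability. Any infinite word can be padded with $\#$ so that the other letters have density zero, and every finite word then has frequency $0$ or $1$. So the answer is positive if and only if no word is accepted with positive probability.
\end{proof}

\section{Conclusion}

For observed exogenous inputs and the combination of a sure and an almost-sure parity objective, solvability against each finite-state model is equivalent to solvability by one strategy against all eventually stationary sources. This property is $\mathsf{EXPTIME}$-complete. By taking products with deterministic parity automata, the equivalence and decidability extend to all $\omega$-regular objectives, including those of the form ``assumption implies guarantee''.

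Three variants remain open. The first is the class of sources that are stationary from time zero, where the controller may also rely on the recurrence of everything it has seen. The second is a controller that observes the states but not the input letters. The third is an environment that contains a strategic player in addition to the source. Finally, our strategy enumerates all rules and comes with no bound on the time at which it settles. It would be useful to obtain such bounds under assumptions on the source, such as a known mixing rate.

\end{document}
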